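# A Three-Moment Theorem for Convex Sets, Applicable to the Bootstrap and to Regression

Claude

*Autonomous unpublished manuscript*

Let $S=\sum U_i$ be a sum of independent centered vectors in $\mathbb R^p$ with identity covariance. Among such sums, the probabilities of all convex sets are shown to be determined by the third moments of $S$, up to an error $CL^{1/4}$. Here $C$ is absolute and $L$ bounds $\sum E|U_i|^6\log^2(e+|U_i|^{-2})$. Neither densities nor symmetry are assumed. Consequently, for i.i.d. observations whose standardized length has sixth moment $O(p^3)$, Efron's bootstrap is consistent for every nonrandom convex function of the centered sample mean if $(p^{3/2}\log n)/n\to0$. The normal approximation can fail when $p^2/n\to\infty$, and the bootstrap can fail when $p^{3/2}/n\to\infty$. Parallel results hold for robust regression scores and for least squares, under moment conditions and a condition on the leverages alone. The proof rests on an exact inequality: among designs with all leverages equal to $1/m$, $m$ an integer, the one-way layout maximizes the $\chi^2$ distance from normality of the weighted sum of i.i.d. scores with everywhere finite moment generating function.

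*Key words and phrases:* Convex sets, bootstrap, robust regression, increasing dimension, Brascamp–Lieb inequality.

## 1. INTRODUCTION

How large may $p$ be if the law of a sum in $\mathbb R^p$ is to be approximated on an arbitrary convex set? For $n$ i.i.d. standardized vectors with lengths of order $\sqrt p$, Bentkus [4] bounded the error of the normal approximation by a multiple of $p^{7/4}/\sqrt n$. Fang and Koike [11] obtained $p^{5/4}/\sqrt n$, apart from a logarithm. Ling [13] and Zhilova [19] have recently removed a factor $p^{1/4}$ from bounds of this kind. No such bound can reach beyond $p$ of order $\sqrt n$, since convex sets can then detect the skewness of the summands (see Section 5).

Portnoy [17] passed this barrier for the score vector of robust regression. He proved a normal approximation when $(p^{3/2}\log^2n)/n\to0$, for a class of sets much larger than the convex ones. His scores were symmetric, and his design conditions were verified for samples from a scale mixture of normal laws. He raised the possibility of improved rates in other special cases.

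It is shown here that, for convex sets, the exponent $3/2$ needs no special structure, provided the approximating law is allowed to be skew. Two sums with the same first three moments are close on convex sets in this range, even when both are far from normal (Theorem 2.1). The third moments need not be known, because the bootstrap accounts for them (Theorems 4.1 and 4.2). The exponent cannot be improved by matching more moments or by choosing other bootstrap multipliers (Proposition 5.1).

Matching third moments in the wild bootstrap goes back to Liu [14] and Mammen [16], and Mammen [15] found that the bootstrap can succeed for linear contrasts where the usual asymptotics fail. Special classes of sets permit larger dimensions: see Deng and Zhang [9] and Chernozhukov et al. [8] for rectangles, and [11] for centered balls. For balls with arbitrary centers, the bootstrap bounds of Zhilova [18] and of [11] require $p=o(\sqrt n)$ unless the distribution has further structure. I know of no earlier result giving bootstrap consistency for every convex statistic beyond that range under moment conditions alone.

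The following notation is used. The Euclidean norm is $|\cdot|$, and $\|\cdot\|$ is the Hilbert–Schmidt norm of a matrix or tensor. The vector $Z\sim N(0,I)$ is independent of everything else. Constants $C,c>0$ are absolute unless stated otherwise. Put

$$\Delta(U,V)=\sup\{|P(U\in A)-P(V\in A)|:\ A\text{ convex and Borel}\}.$$

This distance is affine invariant, and it does not increase when an independent vector is added to both arguments. Let

$$\ell(t)=t^3\log^2(e+1/t),\qquad \ell(0)=0 .$$

The function $\ell$ is increasing, $\ell(t)\ge t^3$, and $\ell(at)\le a^3\ell(t)$ for $a\ge1$.

A *sum* will mean $S=\sum U_i$ with finitely many independent centered terms having sixth moments. Its characteristics are

$$\Sigma=\sum EU_iU_i',\qquad T=\sum EU_i^{\otimes3},\qquad L=\sum E\,\ell(|U_i|^2). \tag{1.1}$$

For the linear model $Y_i=x_i'\beta+R_i$, with a fixed design matrix $X$ of rank $p$, write

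$$y_i=(X'X)^{-1/2}x_i,\qquad h_i=|y_i|^2,\qquad W=\sum y_i\psi(R_i),\qquad \lambda=\sum\ell(h_i). \tag{1.2}$$

Thus $\sum y_iy_i'=I$, and the $h_i$ are the leverages. Two conditions are needed for the applications.

**(P)** The $R_i$ are independent, and for a constant $K$ we have $E\psi(R_i)=0$, $E\psi^2(R_i)\ge1/K$ and $E\psi^6(R_i)\le K$.

**(M)** The multipliers $w_i$ are i.i.d. and independent of the data, with $Ew=0$, $Ew^2=Ew^3=1$ and $Ew^6<\infty$.

**Remarks.** (1) We have $\ell(t)\le(t^3+n^{-3})\log^2(e+n)$. Hence, if $U_i=\xi_i/\sqrt n$ with $E|\xi_i|^6=O(p^3)$, then $L=O(p^3\log^2n/n^2)$. The same bound holds for $\lambda$ if $\max h_i=O(p/n)$. Both tend to zero when

$$(p^{3/2}\log n)/n\to0 . \tag{1.3}$$

(2) Under (P), the standardized version of $W$ has $L\le C_K\lambda$. Condition (P) allows unequal and asymmetric error laws, as well as discontinuous scores such as those of quantile regression.

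(3) For nonlinear $\psi$ the results concern $W$, and hence score tests and the confidence regions obtained by inverting them. The remainder in the expansion of an $M$-estimator is not studied here.

## 2. THE THREE-MOMENT THEOREM

**Theorem 2.1.** *Let $S$ and $\tilde S$ be sums in $\mathbb R^p$ with characteristics $(\Sigma,T,L)$ and $(\tilde\Sigma,\tilde T,\tilde L)$. If $\Sigma=I$, then*

$$\Delta(S,\tilde S)\le C\left\{\|\Sigma-\tilde\Sigma\|+\|T-\tilde T\|+(L+\tilde L)^{1/4}\right\}. \tag{2.1}$$

*If only $\Sigma\ge bI$ with $b>0$, the same holds with $C$ depending on $b$.*

The vector $Z$ is a sum of $N$ independent $N(0,I/N)$ vectors, for which $\tilde L\to0$ as $N\to\infty$. This gives the following special case.

**Corollary.** *If $\Sigma=I$, then $\Delta(S,Z)\le C(\|T\|+L^{1/4})$. In particular, if (P) holds and $E\psi^3(R_i)=0$ for all $i$, then $\Delta(W,N(0,\operatorname{Cov}W))\le C_K\lambda^{1/4}$ for every design.*

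**Proof of Theorem 2.1.** The last assertion follows from (2.1) on multiplying both sums by $\Sigma^{-1/2}$. To prove (2.1), we may assume that $\|\tilde\Sigma-I\|\le1/4$ and that $L+\tilde L$ is below a small absolute constant. Lemma 2.1 below allows one part of a sum to be exchanged while another part is held fixed. We apply it six times.

For a sum $Q$, let $Q^\circ$ be obtained by keeping each term independently with probability $1/2$, and let $Q^{\circ\circ}$ be an independent copy of $Q^\circ$. The three characteristics of $Q^\circ$ are half those of $Q$. So $Q^\circ+Q^{\circ\circ}$ has the same characteristics as $Q$.

By Lemma 2.3(c), the terms of $S$ can be partitioned so that $S=S_1+S_2$, where each part has covariance at least $I/4$. Consider the chain

$$S_1+S_2\ \longrightarrow\ S_1+(S_2^\circ+S_2^{\circ\circ})\ \longrightarrow\ (S_1^\circ+S_1^{\circ\circ})+(S_2^\circ+S_2^{\circ\circ}).$$

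By Lemma 2.1, each step costs at most $CL^{1/4}$. Hence $\Delta(S,S^\circ+S^{\circ\circ})\le CL^{1/4}$. Since $\frac34I\le\tilde\Sigma\le\frac54I$, the same argument applies to $\tilde S$. Finally, consider

$$S^\circ+S^{\circ\circ}\ \longrightarrow\ S^\circ+\tilde S^{\circ\circ}\ \longrightarrow\ \tilde S^\circ+\tilde S^{\circ\circ},$$

with all four parts independent. In each step the fixed part has covariance at least $3I/8$, so Lemma 2.1 bounds the cost by the right side of (2.1). ∎

**Lemma 2.1.** *Let $S_0,S_1,S_2$ be independent sums with covariances at most $2I$, and suppose $\Sigma_0\ge I/4$. Then*

$$\Delta(S_0+S_1,S_0+S_2)\le C\left\{\|\Sigma_1-\Sigma_2\|+\|T_1-T_2\|+(L_0+L_1+L_2)^{1/4}\right\}.$$

**Proof.** We may assume $L_0+L_1+L_2\le1$. Pair each term $U_i$ of $S_0$ with an independent copy $\hat U_i$. (This standard device is used for rectangles in [8].) Put

$$D_i=\tfrac12(U_i-\hat U_i),\qquad M=\tfrac12\sum(U_i+\hat U_i),\qquad V=\sum D_iD_i'.$$

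If $\varepsilon_i$ are independent symmetric signs, then $S_0$ has the law of $M+\sum\varepsilon_iD_i$. Also $\sum E\ell(|D_i|^2)\le2L_0$ and $EV=\Sigma_0/2\ge I/8$. By Lemma 2.3(b), $V\ge I/16$ except with probability $CL_0$.

Condition on pairs for which $V\ge I/16$. Proposition 3.1, applied to the vectors $V^{-1/2}D_i$, shows that the $\Delta$-distance from the conditional law of $M+\sum\varepsilon_iD_i$ to $N(M,V)$ is at most

$$C\Big(\sum\ell(16|D_i|^2)\Big)^{1/4}.$$

The expectation of this quantity is at most $CL_0^{1/4}$. Moreover, $N(M,V)$ has $N(0,I/16)$ as a convolution factor. Therefore

$$\Delta(S_0+S_1,S_0+S_2)\le CL_0^{1/4}+d_{TV}(S_1+Z/4,\ S_2+Z/4),$$

and Lemma 2.2 completes the proof. ∎

**Lemma 2.2.** *Let $S_1,S_2$ be sums with covariances at most $2I$. Let $\mu$ be the total of $E|U|^6$ over all their terms $U$, and suppose $\mu\le1$. Then*

$$d_{TV}(S_1+Z/4,\ S_2+Z/4)\le C\left\{\|\Sigma_1-\Sigma_2\|+\|T_1-T_2\|+\mu^{1/2}\right\}.$$

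**Proof.** Fix a Borel set $A$ and let $f(x)=P(x+Z/4\in A)$. Then $\nabla^kf(x)=4^kE[1_A(x+Z/4)H_k(Z)]$, where $H_k$ is the Hermite tensor. For a symmetric tensor $B$ we have $E\langle B,H_k(Z)\rangle^2=k!\,\|B\|^2$. Hence

$$\sup_x\|\nabla^kf(x)\|\le4^k\sqrt{k!}. \tag{2.2}$$

Take the two sums independent. Form $Q_t$ by independently keeping each term of $S_1$ with probability $t$ and each term of $S_2$ with probability $1-t$. For a term $U$, let $Q_t^U$ be $Q_t$ with that term omitted, and put $\mathcal D_Ug(x)=Eg(x+U)-g(x)$. Then

$$\frac d{dt}Ef(Q_t)=\sum_{U\text{ in }S_1}E\mathcal D_Uf(Q_t^U)-\sum_{U\text{ in }S_2}E\mathcal D_Uf(Q_t^U). \tag{2.3}$$

If $U$ is kept with probability $\tau$, then $Eg(Q_t)=E(1+\tau\mathcal D_U)g(Q_t^U)$. The choice $g=(\mathcal D_U-\tau\mathcal D_U^2)f$ gives

$$E\mathcal D_Uf(Q_t^U)=E(\mathcal D_U-\tau\mathcal D_U^2)f(Q_t)+\tau^2E\mathcal D_U^3f(Q_t^U).$$

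Write $m_k=EU^{\otimes k}$. Since $m_1=0$, Taylor's formula and (2.2) give, uniformly in $x$,

$$\begin{aligned}
\mathcal D_Uf&=\sum_{k=2}^5\frac1{k!}\langle m_k,\nabla^kf\rangle+O(E|U|^6),\\
\mathcal D_U^2f&=\tfrac14\langle m_2\otimes m_2,\nabla^4f\rangle+\tfrac16\langle m_2\otimes m_3,\nabla^5f\rangle+O(E|U|^6),\\
\mathcal D_U^3f&=O(E|U|^6).
\end{aligned}$$

All the derivatives displayed are now evaluated at the same point $Q_t$. We may therefore add the tensors over the terms of either sum before taking norms. Lemma 2.3(a) and Hölder's inequality give

$$\Big\|\sum m_4\Big\|^2\le2\mu,\qquad \Big\|\sum m_2\otimes m_2\Big\|^2\le2\mu,\qquad \Big\|\sum m_2\otimes m_3\Big\|^2\le2\sum(E|U|^6)^{4/3}\le2\mu .$$

For $\sum m_5$, use Lemma 2.3(a) on $\{|U|\le1\}$ and the triangle inequality on $\{|U|>1\}$. This gives $\|\sum m_5\|\le(2\mu)^{1/2}+\mu$. Thus (2.3) equals

$$\tfrac12\langle\Sigma_1-\Sigma_2,E\nabla^2f(Q_t)\rangle+\tfrac16\langle T_1-T_2,E\nabla^3f(Q_t)\rangle+O(\mu^{1/2}).$$

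Apply (2.2) and integrate over $0\le t\le1$. ∎

**Lemma 2.3.** *Let $D_i$ be independent random vectors, not necessarily centered. Put $V=\sum D_iD_i'$ and $\mu=\sum E|D_i|^6$, and suppose $EV\le2I$.*

*(a) For any random tensors $B_i$ of a common order, $\|\sum E\,D_i\otimes B_i\|^2\le2\sum E\|B_i\|^2$.*

*(b) For $\eta>0$, $P(\|V-EV\|_{\rm op}>\eta)\le C_\eta\mu$.*

*(c) There is a set $J$ of indices with $\|\sum_{i\in J}ED_iD_i'-\frac12EV\|_{\rm op}\le C\mu^{1/4}$.*

**Proof.** For scalar $B_i$, take the inner product with a unit vector and use the Cauchy–Schwarz inequality. Summing over the coordinates of a tensor gives (a). In particular, $G=\sum E|D_i|^2D_iD_i'$ satisfies $\|G\|^2\le2\mu$.

Let $A_i$ be independent centered symmetric matrices. Expanding the fourth power and using $\operatorname{tr}ABAB\le\operatorname{tr}A^2B^2$ gives

$$E\operatorname{tr}\Big(\sum A_i\Big)^4\le3\Big\|\sum EA_i^2\Big\|^2+\sum E\operatorname{tr}A_i^4. \tag{2.4}$$

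For (b), we may assume $\mu\le\eta/2$. Replacing $D_i$ by $D_i1\{|D_i|\le1\}$ changes $V$ with probability at most $\mu$, and changes $EV$ by at most $\mu$ in norm. For the truncated vectors take $A_i=D_iD_i'-ED_iD_i'$. Then $0\le\sum EA_i^2\le G$ and $\sum E\operatorname{tr}A_i^4\le16\mu$. Now apply (2.4) and Markov's inequality.

For (c), take $A_i=\frac12\varepsilon_iED_iD_i'$ with random signs. Again $0\le\sum A_i^2\le G$, so (2.4) is at most $4\|G\|^2$. Choose signs for which the trace does not exceed its mean, and put $J=\{i:\varepsilon_i=1\}$. ∎

When $D_i=y_i$ is nonrandom, part (a) gives

$$\Big\|\sum a_iy_i^{\otimes k}\Big\|^2\le2\sum h_i^{k-1}a_i^2 . \tag{2.5}$$

## 3. SUMS OF SIGNS AND THE EXTREMAL DESIGN

Lemma 2.1 used a normal approximation for (1.2) with sign scores and an arbitrary design. That approximation is proved here. Throughout the section $\sum y_iy_i'=I$, and zero vectors are discarded.

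Write $\chi^2(U)$ for the $\chi^2$ divergence of the law of $U$ from $N(0,I)$. Let $\zeta\in\mathbb C^p$ have independent coordinates with density $e^{-|z|^2}/\pi$. If $U$ has an everywhere finite moment generating function, define

$$\Psi_U(z)=E\exp(z'U-z'z/2)=\sum_\alpha c_\alpha z^\alpha/\alpha!,\qquad c_\alpha=EH_\alpha(U),$$

where $H_\alpha$ are the Hermite polynomials. Then

$$1+\chi^2(U)=\sum_\alpha c_\alpha^2/\alpha!=E|\Psi_U(\zeta)|^2, \tag{3.1}$$

with infinite values allowed. This is Bargmann's isometry [3]; see Bobkov, Chistyakov and Götze [5] for such identities in the central limit theorem. The second equality is orthogonality of the monomials, and the first is Parseval's identity. For the first, note that if the series converges, then $\sum c_\alpha H_\alpha/\alpha!$ times the normal density has the Laplace transform of $U$, and so is its density.

A closely related expectation over two independent normal vectors arises in [17, (2.7)–(2.9)], where it is controlled by averaging over the design. Here we use the Brascamp–Lieb inequality instead, as Ball [1] did for sections of the cube. For a real random variable $\xi$ and real $m\ge1$, put

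$$J(\xi,m)=E|\Psi_\xi(\zeta_1/\sqrt m)|^{2m}.$$

**Theorem 3.1.** *Let $\xi_i$ be independent with everywhere finite moment generating functions. Then*

$$1+\chi^2\Big(\sum y_i\xi_i\Big)\le\prod_iJ(\xi_i,1/h_i)^{h_i}. \tag{3.2}$$

*If the $\xi_i$ are i.i.d. and every $h_i$ equals $1/m$ for an integer $m$, the right side is*

$$\left\{1+\chi^2\big((\xi_1+\dots+\xi_m)/\sqrt m\big)\right\}^p,$$

*and the balanced one-way layout attains equality.*

**Proof.** The unit vectors $u_i=y_i/\sqrt{h_i}$ satisfy $\sum h_iu_iu_i'=I$. For nonnegative measurable $f_i$, the geometric Brascamp–Lieb inequality [1, 7] states that

$$\int_{\mathbb R^p}\prod f_i(u_i'x)^{h_i}\,dx\le\prod\Big(\int_{\mathbb R}f_i\Big)^{h_i}.$$

Since $\sum h_i=p$ and $\sum h_i(u_i'x)^2=|x|^2$, it remains true when the Lebesgue measures are replaced by $N(0,I/2)$ and $N(0,1/2)$. Apply it first to the imaginary part of $\zeta$ and then to the real part. For nonnegative $f_i$ on $\mathbb C$ this gives

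$$E\prod f_i(u_i'\zeta)^{h_i}\le\prod(Ef_i(\zeta_1))^{h_i}.$$

The transform of $\sum y_i\xi_i$ is $\prod\Psi_{\xi_i}(y_i'z)$. So (3.2) follows from (3.1) on taking $f_i(z)=|\Psi_{\xi_i}(\sqrt{h_i}z)|^{2/h_i}$.

For integer $m$, $\Psi_\xi(z/\sqrt m)^m$ is the transform of the normalized sum of $m$ copies of $\xi$. The one-way layout consists of $p$ independent such sums. ∎

**Proposition 3.1.** *For independent symmetric signs $\varepsilon_i$ and every design,*

$$\Delta\Big(\sum\varepsilon_iy_i,\ Z\Big)\le C\Big(\sum\ell(h_i)\Big)^{1/4}.$$

**Proof.** Let $B$ be a large absolute constant, and put

$$\delta_i^2=Bh_i\log(1/h_i),\qquad \Gamma=\sum\delta_i^2y_iy_i'.$$

By (2.5), $\|\Gamma\|^2\le2B^2\lambda$. We may assume that $\lambda$ is so small that $h_i\le1/32$, $\delta_i\le1$ and $\|\Gamma\|\le1/4$. In particular, $\Gamma$ is positive definite.

Let $g_i$ be independent standard normal variables. The vector $(I+\Gamma)^{-1/2}(\sum\varepsilon_iy_i+\Gamma^{1/2}Z)$ has the law of $\sum\tilde y_i\xi_i$, where

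$$\tilde y_i=(1+\delta_i^2)^{1/2}(I+\Gamma)^{-1/2}y_i,\qquad \xi_i=\frac{\varepsilon_i+\delta_ig_i}{(1+\delta_i^2)^{1/2}}.$$

Here $\sum\tilde y_i\tilde y_i'=I$ and $h_i/2\le|\tilde y_i|^2\le2h_i$. For large $B$, Lemma 3.1 gives $J(\xi_i,|\tilde y_i|^{-2})\le1+Ch_i^2$. By Theorem 3.1,

$$\chi^2\Big(\sum\tilde y_i\xi_i\Big)\le\exp\Big(C\sum h_i^3\Big)-1\le C\lambda .$$

Lemma 3.2 now gives the result. ∎

**Lemma 3.1.** *Let $\xi=(\varepsilon+\delta g)/\sigma$, where $\sigma^2=1+\delta^2$. If $m\ge16$ and $1/m\le\delta^2\le1$, then*

$$J(\xi,m)\le1+Cm^{-2}+Ce^{-cm\delta^2}.$$

**Proof.** Since $\Psi_\xi(z)=\Psi_\varepsilon(z/\sigma)$, we have, with $z=a+ib$,

$$J(\xi,m)=\frac{m\sigma^2}\pi\iint v(z)^me^{-m\sigma^2|z|^2}\,da\,db,\qquad v(z)=(\cosh^2a-\sin^2b)\,e^{b^2-a^2}.$$

Divide the plane into three regions.

On the disc $|z|\le m^{-1/4}$, we have $\log v=-\frac16\operatorname{Re}z^4+O(|z|^6)$. Therefore

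$$v^m=1-\tfrac m6\operatorname{Re}z^4+O(m|z|^6+m^2|z|^8).$$

The term in $z^4$ integrates to zero, so the disc contributes at most $1+Cm^{-2}$.

Next, the inequality $\cosh^2a\le e^{a^2}$ gives

$$\log v\le b^2-\frac{\sin^2b}{\cosh^2a}\le\frac{b^4}3+a^2b^2.$$

Thus $\log v\le|z|^2/4$ on the strip $|b|\le1/2$. The part of this strip outside the disc contributes at most $Ce^{-c\sqrt m}\le Cm^{-2}$.

Finally, $\log v\le b^2-c\sin^2b$ everywhere. For $|a|\le1$ this follows from the preceding display, and for $|a|\ge1$ from $\cosh^2a\le e^{a^2-c}$. So the region $|b|>1/2$ contributes at most

$$C\sqrt m\int_{|b|>1/2}\exp(-m\delta^2b^2-cm\sin^2b)\,db.$$

The integral of $\exp(-cm\sin^2b)$ over a period is at most $C/\sqrt m$. Summing over periods bounds the last display by $C\sum_{k\in\mathbb Z}e^{-cm\delta^2(1+k^2)}\le Ce^{-cm\delta^2}$. ∎

The next lemma removes the added noise. The noise has length about $(\operatorname{tr}\Gamma)^{1/2}$, which may be large, but for convex sets only $\|\Gamma\|^{1/2}$ matters.

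**Lemma 3.2.** *Let $U$ be a bounded random vector, and let $\Gamma$ be positive definite with $\|\Gamma\|\le1/4$. Put $\chi^2=\chi^2\big((I+\Gamma)^{-1/2}(U+\Gamma^{1/2}Z)\big)$. Then*

$$\Delta(U,Z)\le C(\|\Gamma\|^{1/2}+\chi).$$

**Proof.** Write $\phi_B$ for the $N(0,B)$ density. By Pinsker's inequality, $d_{TV}(N(0,B),N(0,I))\le C\|B-I\|$ whenever $\|B-I\|\le1/2$. For a nonempty set $D$ put

$$r_D(x)=\inf_{a\in D}|\Gamma^{-1/2}(x-a)|. \tag{3.3}$$

Fix a convex Borel set $A$ other than $\emptyset$ and $\mathbb R^p$.

*Lower bound.* Let $Y=U+\Gamma^{1/2}Z$ and $A_-=\{r_{A^c}>1\}$. Suppose $u\notin A$, and write $P(Y\in A_-\mid U=u)=\Phi(s)$. The Gaussian isoperimetric inequality [6] says that the unit neighborhood of a set of standard normal measure $\Phi(s)$ has measure at least $\Phi(s+1)$. Together with separation of $u$ from $A$, this gives

$$\Phi(s+1)\le P(Y\in A\mid U=u)\le\tfrac12.$$

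Hence $s\le-1$, and so $\Phi(s+1)\ge2\Phi(s)$. It follows that $P(Y\in A,\,U\notin A)\le2P(Y\in A\setminus A_-)$. Since $d_{TV}(Y,Z)\le\chi+C\|\Gamma\|$, Lemma 3.3 yields

$$P(U\in A)\ge P(Y\in A)-2P(Y\in A\setminus A_-)\ge P(Z\in A)-C(\|\Gamma\|^{1/2}+\chi).$$

*Upper bound.* Now put $\Lambda=2\Gamma$ and $Y=U+\Lambda^{1/2}Z$. Define

$$G(y)=\frac{E\phi_\Lambda(y-U)}{\phi_{I+\Lambda}(y)},\qquad \hat y=(I+\Lambda)^{-1}y,\qquad \rho(y)=\|\Lambda^{1/2}\nabla^2G(y)\Lambda^{1/2}\|.$$

Differentiating twice gives a form of Tweedie's formula (see [10]):

$$\Lambda^{-1/2}E[(U-\hat y)(U-\hat y)'\mid Y=y]\,\Lambda^{-1/2}=(I+\Lambda)^{-1}+\frac{\Lambda^{1/2}\nabla^2G\,\Lambda^{1/2}}{G}\le\Big(1+\frac\rho G\Big)I. \tag{3.4}$$

Choose coordinates in which $\Gamma=\operatorname{diag}(\gamma_j)$, and let $c_\alpha=EH_\alpha(U)$. The transform of $(I+\Gamma)^{-1/2}(U+\Gamma^{1/2}Z)$ is $\Psi_U((I+\Gamma)^{-1/2}z)$. Hence

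$$\chi^2=\sum_{\alpha\ne0}\frac{c_\alpha^2}{\alpha!}\prod_j(1+\gamma_j)^{-\alpha_j}.$$

The same formula with $2\gamma_j$ shows that $\int(G-1)^2\phi_{I+\Lambda}\le\chi^2$. Differentiating the Hermite series of $G$ gives

$$\int\rho^2\phi_{I+\Lambda}\le\sum_{\alpha\ne0}\frac{c_\alpha^2}{\alpha!}\Big(2\sum_j\gamma_j\alpha_j\Big)^2\prod_j(1+2\gamma_j)^{-\alpha_j}\le C\chi^2. \tag{3.5}$$

The last step uses $(1+\gamma)/(1+2\gamma)\le e^{-\gamma/3}$ for $0\le\gamma\le1$, and the boundedness of $s^2e^{-s/3}$ for $s\ge0$.

If $r_A(\hat y)>0$, convexity provides a unit vector $e$ with $e'\Gamma^{-1/2}(a-\hat y)\ge r_A(\hat y)$ for all $a\in A$. By (3.4) and Chebyshev's inequality,

$$P(U\in A\mid Y=y)\le\min\Big\{1,\frac{2(1+\rho/G)}{r_A(\hat y)^2}\Big\}\le k(\hat y)+\frac\rho G,\qquad k=\min(1,2/r_A^2).$$

The final bound also holds where $r_A(\hat y)=0$, since $k=1$ there. Integrate it against $G\phi_{I+\Lambda}$. Under $\phi_{I+\Lambda}$ the vector $\hat y$ is $N(0,(I+\Lambda)^{-1})$, so (3.5) gives

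$$P(U\in A)\le Ek(Z)+C(\|\Gamma\|+\chi).$$

The boundary of $A$ is a null set. Applying Lemma 3.3 to the shells $\{j<r_A\le j+1\}$, $j\ge0$, therefore gives $Ek(Z)\le P(Z\in A)+C\|\Gamma\|^{1/2}$. ∎

For $\Gamma=I$ the last lemma is Ball's bound on Gaussian surface area [2]. Its proof is a weighted variant of his argument.

**Lemma 3.3.** *Let $\Gamma$ be positive definite and $A$ a nonempty proper convex set. Let $r$ be either $r_A$ or $r_{A^c}$, as in (3.3). For $0\le s<t$,*

$$P(s<r(Z)\le t)\le C(t-s)\|\Gamma\|^{1/2}.$$

**Proof.** Almost everywhere on $\{r>0\}$ we have $|\Gamma^{1/2}\nabla r|=1$. With at most one exception, the nonempty positive level sets of $r$ are boundaries of convex sets with interior. Put $Q=\Gamma/(4\|\Gamma\|)$, so that $\|Q\|=1/4$. By the coarea formula it suffices to prove that

$$\int_{\partial D}|Q^{1/2}\nu|\,\phi_I\,d\sigma\le C \tag{3.6}$$

for every convex $D$ with interior. Here $\nu$ is the unit normal and $\sigma$ is surface measure.

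For $|a|\le1$ let $B_a=I+aQ+2Q^2$. Then $0\le B_a-(I-aQ)^{-1}\le2Q^2$, and $\operatorname{tr}Q^2=1/16$. Comparing exponents and determinants gives $\phi_{B_a}\ge c\,\phi_{(I-aQ)^{-1}}$ everywhere. Also,

$$\phi_{(I-aQ)^{-1}}\,\phi_{(I+aQ)^{-1}}=\det(I-a^2Q^2)^{1/2}\phi_I^2\ge c\,\phi_I^2.$$

Hence $\phi_{B_a}+\phi_{B_{-a}}\ge c\phi_I$, and consequently

$$\int_0^{\sqrt2}\phi_{B_{u^2-1}}(x)\,du\ge c\,\phi_I(x)\quad\text{for all }x. \tag{3.7}$$

Take independent $N\sim N(0,B_{-1})$ and $\eta\sim N(0,Q)$. Almost surely the line $u\mapsto N+u\eta$ meets $\partial D$ at most twice. The area formula, first for fixed $\eta$ and then averaged, gives

$$\begin{aligned}
2&\ge E\int_0^{\sqrt2}\!\!\int_{\partial D}|\nu'\eta|\,\phi_{B_{-1}}(x-u\eta)\,d\sigma(x)\,du\\
&=\int_0^{\sqrt2}\!\!\int_{\partial D}E\big[|\nu'\eta|\ \big|\ N+u\eta=x\big]\,\phi_{B_{u^2-1}}(x)\,d\sigma(x)\,du.
\end{aligned}$$

The conditional law of $\eta$ is normal with covariance $(Q^{-1}+u^2B_{-1}^{-1})^{-1}\ge cQ$. Whatever its mean, the conditional expectation is therefore at least $c|Q^{1/2}\nu|$. Now (3.7) gives (3.6). ∎

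## 4. THE BOOTSTRAP

Let $S=\sum_{i=1}^nU_i$ and $\bar U=S/n$. The *wild bootstrap* uses $S^*=\sum w_iU_i$. *Efron's bootstrap* uses $S^*=\sum(U_i^*-\bar U)$, where $U_1^*,\dots,U_n^*$ are drawn with replacement from $U_1,\dots,U_n$. The latter can be computed when the observations have a common unknown mean. Both schemes commute with linear maps, so the normalization $\Sigma=I$ does not require $\Sigma$ to be known.

Call $F:\mathbb R^p\to\mathbb R$ *quasi-convex* if it is Borel and its sublevel sets are convex. With $P^*$ denoting probability given the data, put

$$\mathcal K(F)=\sup_t\big|P^*(F(S^*)\le t)-P(F(S)\le t)\big|.$$

**Theorem 4.1.** *Let $S$ be a sum with $\Sigma=I$. For Efron's bootstrap, and for the wild bootstrap under (M), every nonrandom quasi-convex $F$ satisfies*

$$E\mathcal K(F)\le CL^{1/12}.$$

*The constant is absolute in the first case and depends only on $Ew^6$ in the second.*

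The function $F$ may depend on $n$, on the design and on the underlying distribution, but not on the observations. By Remark (1), the theorem gives consistency under (1.3) for i.i.d. vectors whose standardized length has sixth moment $O(p^3)$. By Remark (2), it calibrates any quasi-convex function of the robust score $W$, evaluated at the true $\beta$, whenever (P) holds and $\lambda\to0$.

**Proof.** Assume $L\le1$, and consider first the wild bootstrap. Following Hoeffding's device [12], take a second independent set of multipliers $\tilde w_i$, and let $\tilde U_i$ be independent copies of the $U_i$. Compare the two sums in $\mathbb R^{2p}$

$$\sum(w_iU_i,\ \tilde w_iU_i)\qquad\text{and}\qquad\sum(U_i,0)+\sum(0,\tilde U_i).$$

By (M), both have identity covariance and they have the same third moments. Their third characteristics in (1.1) are at most $CL$.

Let $A\subset\mathbb R^p$ be convex, and write $\pi^*=P^*(S^*\in A)$ and $\pi=P(S\in A)$. Apply Theorem 2.1 to the convex sets $A\times A$ and $A\times\mathbb R^p$. This bounds both $|E\pi^{*2}-\pi^2|$ and $|E\pi^*-\pi|$ by $CL^{1/4}$. Therefore

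$$E(\pi^*-\pi)^2\le CL^{1/4}. \tag{4.1}$$

Let $t_j$ be a $j/k$ quantile of $F(S)$, for $1\le j<k$. By monotonicity, $\mathcal K(F)$ is at most $1/k$ plus the largest error on the convex sets $\{F\le t_j\}$ and $\{F<t_j\}$. By (4.1),

$$E\mathcal K(F)\le1/k+C(kL^{1/4})^{1/2}.$$

Take $k=\lceil L^{-1/12}\rceil$.

For Efron's scheme, we compare it, conditionally on the data, with a wild bootstrap whose multipliers have a fixed law satisfying (M). Put

$$V=\sum U_iU_i',\qquad s=|S|^2/n,\qquad \hat L=\sum\ell(|U_i|^2).$$

Since $L\ge p^3/n^2$, we have $p\le n$ and $Es=p/n\le L^{1/2}$. By Lemma 2.3(b), the event $\{\|V-I\|_{\rm op}\le1/2,\ s\le1\}$ has probability at least $1-CL^{1/2}$. Work on this event.

The wild sum has covariance $V$, third moment $\sum U_i^{\otimes3}$, and third characteristic at most $C\hat L$. The characteristics of Efron's sum are

$$\sum(U_i-\bar U)^{\otimes2},\qquad\sum(U_i-\bar U)^{\otimes3},\qquad\sum\ell(|U_i-\bar U|^2).$$

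The covariances differ in norm by $s$. The third moments differ by at most $3|\bar U|\|V\|+2n|\bar U|^3\le C\sqrt s$. The last characteristic is at most $C(\hat L+n\ell(s/n))\le C(\hat L+s^2)$.

By Theorem 2.1, the conditional $\Delta$-distance between the two bootstrap sums is at most $C(\sqrt s+\hat L^{1/4})$. Its expectation, including the exceptional event, is at most $CL^{1/4}$. ∎

Least squares requires a further step, because the errors must be replaced by residuals. Let $\hat\beta$ be the least squares estimator and $\hat R_i$ the residuals. Let $\hat\beta^*$ be the estimator computed from $Y_i^*=x_i'\hat\beta+w_i\hat R_i$.

**Theorem 4.2.** *Assume (M), and assume (P) with $\psi(r)=r$. For every design of full rank and every nonrandom quasi-convex $F$,*

$$E\sup_t\big|P^*(F(\hat\beta^*-\hat\beta)\le t)-P(F(\hat\beta-\beta)\le t)\big|\le C\lambda^{1/12},$$

*where $C$ depends only on $K$ and $Ew^6$.*

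**Proof.** Constants in this proof may depend on $K$ and $Ew^6$, and we assume $\lambda\le1$. After multiplication by $(X'X)^{1/2}$, the two estimation errors become $\sum y_iw_i\hat R_i$ and $\sum y_iR_i$. Theorem 4.1 applies with $R_i$ in place of $\hat R_i$. So it suffices to show that the conditional $\Delta$-distance between $\sum y_iw_iR_i$ and $\sum y_iw_i\hat R_i$ has expectation at most $C\lambda^{1/4}$.

Let $H_{ij}=y_i'y_j$ and $t_i=R_i-\hat R_i=\sum_jH_{ij}R_j$. Since $\sum_jH_{ij}^2=h_i$, the Marcinkiewicz–Zygmund inequality gives $Et_i^6\le Ch_i^3$.

The conditional covariances differ by $\sum y_iy_i'(t_i^2-2R_it_i)$. By (2.5), $E\|\sum y_iy_i't_i^2\|^2\le C\sum h_i^3$. Also $ER_i^2t_i^2\le Ch_i$, while for $i\ne j$,

$$E(R_it_iR_jt_j)=(h_ih_j+H_{ij}^2)\,ER_i^2\,ER_j^2\le Ch_ih_j .$$

Using $2h_ih_j\le h_i^2+h_j^2$, we obtain

$$E\Big\|\sum y_iy_i'R_it_i\Big\|^2\le C\sum_ih_i^3+C\sum_{i,j}H_{ij}^2h_ih_j\le C\sum h_i^3.$$

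For the third moments, (2.5) and Hölder's inequality give

$$E\Big\|\sum y_i^{\otimes3}(\hat R_i^3-R_i^3)\Big\|^2\le C\sum h_i^2E\big[t_i^2(R_i^4+t_i^4)\big]\le C\sum h_i^3 .$$

The third characteristics of both conditional sums have expectation at most $C\lambda$. By Lemma 2.3(b), $\sum y_iy_i'R_i^2\ge I/(2K)$ except with probability $C\lambda$. Theorem 2.1, applied conditionally, gives the required bound. ∎

## 5. THE SHARPNESS OF THE EXPONENT

The one-way layout also shows where these results end.

**Proposition 5.1.** *Let $n=mp$ with $m,p\to\infty$. Let $\xi_i$ be independent copies of a fixed bounded variable $\xi$ with mean zero and variance one.*

*(a) Suppose $E\xi^3\ne0$. Let $U_i=\xi_ie_{J_i}/\sqrt m$, where $e_j$ are the coordinate vectors and the labels $J_i$ are independent and uniform on $\{1,\dots,p\}$, independently of the $\xi_i$. Let $F(x)=\sum_j(x_j+1)^4$.*

- *If $p^2/n\to\infty$, the Kolmogorov distance between $F(S)$ and $F(Z)$ tends to one.*
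- *If $p^{3/2}/n\to\infty$, then $\mathcal K(F)\to1$ in probability for Efron's bootstrap. The same holds for the wild bootstrap with any fixed multiplier law having mean zero, variance one and a finite eighth moment.*

*(b) Suppose $\xi$ takes values in $a\mathbb Z$ for some $a>0$, and let $S=\sum y_i\xi_i$ for the balanced one-way layout. If $p^{3/2}/n\to\infty$, then $\Delta(S,Z)\to1$. Such a $\xi$ can share any prescribed finite number of moments with $N(0,1)$.*

**Proof.** (a) We use a simple comparison. Take some cells of a multinomial vector with $n$ trials, with total probability at most $3/4$. Their joint law is at most $C$ times that of independent Poisson variables with the same means. Indeed, the multinomial law is the Poisson law conditioned on the total being $n$. That event has probability at least $c/\sqrt n$, while every atom of the Poisson total of the remaining cells is at most $C/\sqrt n$.

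Let $S^\eta$ be formed like $S$ from a standardized variable $\eta$ with a finite eighth moment. If the group sizes were independent Poisson$(m)$ variables, the coordinates of $S^\eta$ would be i.i.d., with $k$th cumulant $m^{1-k/2}E\eta^k$. Apply Chebyshev's inequality and the comparison separately to each half of the coordinates. This gives

$$F(S^\eta)=p\Big(10+\frac{4E\eta^3}{\sqrt m}+\frac{E\eta^4}m\Big)+O_P(\sqrt p). \tag{5.1}$$

Since $F(Z)=10p+O_P(\sqrt p)$ and $p/m=p^2/n$, the first assertion follows.

Unconditionally, the wild bootstrap sum is $S^\eta$ with $\eta=w\xi$. Efron's sum is $\sum(N_i-1)U_i$, where $(N_i)$ is multinomial and independent of the data. With probability tending to one, at most $3n/4$ labels fall in either half of the coordinates. A second use of the comparison therefore gives (5.1) for Efron's sum, with $\eta=w\xi$ and $w+1$ distributed as Poisson$(1)$.

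The centers of $F(S^*)$ and $F(S)$ thus differ by

$$p\Big(\frac{4(Ew^3-1)E\xi^3}{\sqrt m}+\frac{(Ew^4-1)E\xi^4}m\Big).$$

The Cauchy–Schwarz inequality gives $(Ew^3)^2\le Ew^4-1$. So either $Ew^3\ne1$ or $Ew^4\ge2$. In both cases the difference is eventually at least a positive multiple of $p/m$ in absolute value. This is of larger order than $\sqrt p$ when $p^{3/2}/n\to\infty$. At the midpoint of the two centers, one unconditional distribution function tends to zero and the other to one. Hence $\mathcal K(F)\to1$ in probability.

(b) Let $q$ be the convex piecewise linear function that agrees with $x^2$ on $(a/\sqrt m)\mathbb Z$. Then $q(x)-x^2=(a^2/m)u(1-u)$, where $u$ is the fractional part of $x\sqrt m/a$. Consequently,

$$\sum_jq(S_j)=p+O_P(\sqrt p),\qquad \sum_jq(Z_j)=p+(1+o(1))\frac{a^2p}{6m}+O_P(\sqrt p).$$

A sublevel set of the convex function $\sum_jq(x_j)$ separates the two laws.

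Finally, the vector of the first $k$ normal moments is interior to the convex hull of the curve $(x,\dots,x^k)$. It therefore lies in the convex hull of finitely many points of the curve with rational $x$. These points and their weights define the required $\xi$. ∎

**Remark.** The summands in (a) are i.i.d., with $\Sigma=I$ and $|\sqrt n\,U_i|\le C\sqrt p$. Thus the exponent $3/2$ in (1.3) is optimal for Theorem 4.1, and (b) shows that it is optimal for Theorem 2.1. I have not determined whether the factor $\log n$ in (1.3) can be removed. The powers $1/4$ and $1/12$ in the error bounds are not claimed to be optimal.

## REFERENCES

[1] Ball, K. (1989). Volumes of sections of cubes and related problems. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. **1376**, 251–260.

[2] Ball, K. (1993). The reverse isoperimetric problem for Gaussian measure. *Discrete Comput. Geom.* **10** 411–420.

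[3] Bargmann, V. (1961). On a Hilbert space of analytic functions and an associated integral transform. *Comm. Pure Appl. Math.* **14** 187–214.

[4] Bentkus, V. (2003). On the dependence of the Berry–Esseen bound on dimension. *J. Statist. Plann. Inference* **113** 385–402.

[5] Bobkov, S. G., Chistyakov, G. P., and Götze, F. (2019). Rényi divergence and the central limit theorem. *Ann. Probab.* **47** 270–323.

[6] Borell, C. (1975). The Brunn–Minkowski inequality in Gauss space. *Invent. Math.* **30** 207–216.

[7] Brascamp, H. J., and Lieb, E. H. (1976). Best constants in Young's inequality, its converse, and its generalization to more than three functions. *Adv. Math.* **20** 151–173.

[8] Chernozhukov, V., Chetverikov, D., Kato, K., and Koike, Y. (2026). Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474.

[9] Deng, H., and Zhang, C.-H. (2020). Beyond Gaussian approximation: Bootstrap for maxima of sums of independent random vectors. *Ann. Statist.* **48** 3643–3671.

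[10] Efron, B. (2011). Tweedie's formula and selection bias. *J. Amer. Statist. Assoc.* **106** 1602–1614.

[11] Fang, X., and Koike, Y. (2024). Large-dimensional central limit theorem with fourth-moment error bounds on convex sets and balls. *Ann. Appl. Probab.* **34** 2065–2106.

[12] Hoeffding, W. (1952). The large-sample power of tests based on permutations of observations. *Ann. Math. Statist.* **23** 169–192.

[13] Ling, Z. (2026). The multivariate Berry–Esseen theorem with an absolute constant. arXiv:2611.02195.

[14] Liu, R. Y. (1988). Bootstrap procedures under some non-i.i.d. models. *Ann. Statist.* **16** 1696–1708.

[15] Mammen, E. (1989). Asymptotics with increasing dimension for robust regression with applications to the bootstrap. *Ann. Statist.* **17** 382–400.

[16] Mammen, E. (1993). Bootstrap and wild bootstrap for high dimensional linear models. *Ann. Statist.* **21** 255–285.

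[17] Portnoy, S. (1987). A central limit theorem applicable to robust regression estimators. *J. Multivariate Anal.* **22** 24–50.

[18] Zhilova, M. (2020). Nonclassical Berry–Esseen inequalities and accuracy of the bootstrap. *Ann. Statist.* **48** 1922–1939.

[19] Zhilova, M. (2026). Sharp and explicit Berry–Esseen inequalities over convex sets. arXiv:2611.13106.
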